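\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\underline{u}}
\newcommand{\te}{\tilde{\epsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Semiparametric Time Series Models with Arbitrary Innovations:\\
Log-concave Maximum Likelihood Estimation and its Root-$n$ Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the estimator that maximizes the likelihood of an ARMA model jointly over the coefficients and over all log-concave innovation densities. Chen (2015) proved its consistency, without a rate, for causal and invertible models whose innovations have a finite mean. We show that it is $\sqrt n$-consistent for every non-degenerate innovation distribution, with no condition on moments, tails, smoothness or shape. This follows from a finite-sample inequality whose constants do not depend on the innovation distribution. We also prove that, with the usual Jacobian term, the estimator is consistent in noncausal and noninvertible models for every non-Gaussian distribution with a logarithmic moment.
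\end{abstract}

\section{Introduction}

The innovations of a time series are rarely Gaussian, and their distribution is rarely known. Chen (2015), extending the regression method of D\"umbgen, Samworth and Schuhmacher (2011), proposed to fit the coefficients together with a log-concave innovation density. The resulting \emph{log-concave maximum likelihood estimator} (LCMLE) has no tuning parameter. By Theorem~2.3 of Chen (2015), it is strongly consistent for the ARMA coefficients even when the true density is not log-concave. That theorem has three limitations:
\begin{enumerate}[(a)]
\item it gives no rate of convergence;
\item it requires a finite mean, without which the population log-likelihood used in its proof is $-\infty$;
\item it requires causality and invertibility.
\end{enumerate}
Theorem~\ref{Thm:rate} below removes (a) and (b) together, and attains the rate $n^{-1/2}$ with no logarithmic loss. Theorem~\ref{Thm:phase} removes (b) and (c) together.

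We know of no published rate for the LCMLE in a time series model. For independent data, Laha (2021) obtained efficient one-step location estimators from log-concave fits, and Feng et al.\ (2024) obtained asymptotically normal regression estimators by replacing the likelihood with score matching. For other ARMA estimators, the closest results restrict the innovations as follows.
\begin{enumerate}[(a)]
\item \underline{Stable tails}: Mikosch et al.\ (1995) and Davis (1996) assume a stable domain of attraction, in which they obtain rates faster than $n^{-1/2}$.
\item \underline{Regular densities}: the weighted absolute deviation estimators of Ling (2005), Pan, Wang and Yao (2007) and Zhu and Ling (2011) are asymptotically normal under a fractional moment, a zero median and conditions on the density. The rank estimators of Andrews (2008) use a fixed score function and also require a regular density.
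\item \underline{Bounded noise}: this is assumed in the finite-sample ARMA prediction bounds of Stamouli, Ziemann and Pappas (2024).
\end{enumerate}
Without causality or invertibility, likelihood methods with a specified density were developed by Breidt et al.\ (1991) and Lii and Rosenblatt (1996). Velasco and Lobato (2018) use third and fourth moments, and Velasco (2022) avoids higher moments through a criterion based on characteristic functions.

Several of our tools are borrowed. We express the profile likelihood through the rank dispersion of Jaeckel (1972), with scores given by the density quantile function of Parzen (1979). Concavity of this function characterizes log-concavity (Bobkov, 1996), a fact that is also central in Feng et al.\ (2024). Conditioning on the unordered sample to study serial statistics goes back to Wald and Wolfowitz (1943). Identifying a filter through the entropy power inequality is due to Donoho (1981), and Samworth and Yuan (2012) used log-concave projections for the related problem of independent component analysis.

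Section~\ref{Sec:arma} treats causal and invertible models, and Section~\ref{Sec:phase} treats general ones. The appendix contains the proofs.

\section{ARMA models}\label{Sec:arma}

Let $X_1,\ldots,X_n$ satisfy
\[
X_t=\sum_{i=1}^p a_{0i}X_{t-i}+\sum_{i=1}^q b_{0i}\epsilon_{t-i}+\epsilon_t .
\]
Here $\epsilon_1,\ldots,\epsilon_n$ are i.i.d.\ with distribution $Q_0$, and are independent of the pre-sample values $X_0,\ldots,X_{1-p}$, $\epsilon_0,\ldots,\epsilon_{1-q}$. The causal stationary solution is one example.

\subsection{The log-concave maximum likelihood estimator}

For $\theta=(a_1,\ldots,a_p,b_1,\ldots,b_q)\in\Theta$, the residuals are
\[
\te_t(\theta)=X_t-\sum_{i=1}^pa_iX_{t-i}-\sum_{i=1}^qb_i\te_{t-i}(\theta),\qquad t=1,\ldots,n,
\]
where terms with a non-positive index are replaced by fixed initial values. With $\mathcal F$ the class of log-concave densities, put
\[
H(x)=\inf_{f\in\mathcal F}\Big\{-\frac1n\sum_{t=1}^n\log f(x_t)\Big\}\quad(x\in\R^n),\qquad
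\Upsilon_n(\theta)=-H(\te(\theta)).
\]
The LCMLE $\hat\theta_n$ is any maximizer of $\Upsilon_n$ over $\Theta$, and $\hat f_n$ is the density fitted to $\te(\hat\theta_n)$. We allow $H(x)=-\infty$, which happens exactly when $x$ is a constant vector. Then $H$ is continuous, by Theorem~2.15 of D\"umbgen et al.\ (2011) and Lemma~\ref{Lem:rank}(i) below. So $\hat\theta_n$ exists whenever $\Theta$ is compact, even if $Q_0$ has atoms.

\subsection{Theoretical properties}

Write $A_\theta(z)=1-\sum a_iz^i$ and $B_\theta(z)=1+\sum b_iz^i$. We follow the labels of Chen (2015), whose condition \textbf{(A.1)} on $Q_0$ is dropped.
\begin{description}
\item[(A.2), (A.3)] $\Theta$ is compact and contains the true parameter $\theta_0$.
\item[(A.4)] For every $\theta\in\Theta$, $A_\theta B_\theta$ has no zero in $\{|z|\le1\}$.
\item[(A.5)] If $p,q>0$, then $A_{\theta_0}$ and $B_{\theta_0}$ are coprime and $|a_{0p}|+|b_{0q}|>0$.
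\end{description}
Let $\mu_n$ be a median of $\epsilon_1,\ldots,\epsilon_n$ and let $s_n=n^{-1}\sum_t|\epsilon_t-\mu_n|$. Let $w$ be the sum of the absolute values of all pre-sample and initial values. The start-up error, relative to the scale of the innovations, is measured by
\[
W_n=1+\frac{w+|\mu_n|}{s_n}\qquad(W_n=\infty\text{ if }s_n=0).
\]

\begin{thm}[Distribution-free rate in ARMA]\label{Thm:rate}
Assume \textbf{(A.2)}--\textbf{(A.5)}. There are $C,c>0$, depending only on $(p,q,\Theta,\theta_0)$, with the following property. For every $Q_0$, every $n$ and every $M\ge1$, with probability at least $1-CM^{-1/8}$,
\[
\Upsilon_n(\theta)<\Upsilon_n(\theta_0)-c\|\theta-\theta_0\|^2
\quad\text{for all $\theta\in\Theta$ with }n\|\theta-\theta_0\|^2\ge MW_n .
\]
In particular,
\[
\Prob\big(n\|\hat\theta_n-\theta_0\|^2\ge MW_n\big)\le CM^{-1/8}.
\]
\end{thm}

\begin{cor}[Root-$n$ consistency]\label{Cor:rate}
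Assume \textbf{(A.2)}--\textbf{(A.5)}, and let $\{X_t\}$ be the causal stationary solution. If $Q_0$ is not a point mass, then
\[
\hat\theta_n-\theta_0=O_P(n^{-1/2}).
\]
Suppose further that $\E|\epsilon_1|=\infty$, or that $\E\epsilon_1=0$ and the initial values are zero. Then
\[
\limsup_{n\to\infty}\Prob(n\|\hat\theta_n-\theta_0\|^2\ge M)\le CM^{-1/9},
\]
with $C$ not depending on $Q_0$.
\end{cor}

\noindent\textbf{Remarks}:
\begin{enumerate}[1.]
\item The stationary solution exists if $\E\log^+|\epsilon_1|<\infty$, and always for a pure moving average; see Brockwell and Lindner (2010). Nothing more is asked of $Q_0$. It may be Cauchy, discrete or singular, and it need not have a moment of any positive order.
\item No rate faster than $n^{-1/2}$ holds for all $Q_0$, since the Gaussian submodel is locally asymptotically normal (Kreiss, 1987). Particular distributions may allow faster rates. The exponents $1/8$ and $1/9$ are not optimized.
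\item Our statements hold in probability, and we do not derive a limit law or treat GARCH errors. When the mean is finite, Chen (2015) shows that $\hat f_n$ converges to the log-concave approximation $f_0^*$ of $Q_0$. When it is infinite, $f_0^*$ does not exist.
\end{enumerate}

As an informal guide to the proof, take the AR(1) model and $|\theta-\theta_0|\approx r$.
\begin{enumerate}[1.]
\item We condition on the unordered innovations and divide by $s_n$. This leaves a random permutation of $n$ numbers with a bounded first moment, whatever $Q_0$ is.
\item The profile likelihood is a rank dispersion, optimized over the scores. Its change between $\theta_0$ and $\theta$ splits into a linear rank statistic and a non-negative remainder.
\item Exchanging the scores of suitable pairs of residuals shows that the remainder is at least of order $V+r^2I$. Here $V$ is a truncated second moment of $r\epsilon_t$, and $I$ is comparable to a truncated Fisher information of the fitted density.
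\item Neither $V/r^2$ nor $I$ need stay bounded. However, the linear statistic is of order $\sqrt{VI/n}\le(V+r^2I)/(r\sqrt n)$, so the remainder dominates once $nr^2$ is large.
\end{enumerate}

\section{Noncausal and noninvertible ARMA models}\label{Sec:phase}

\subsection{The log-concave maximum likelihood estimator}

We now weaken \textbf{(A.4)} to
\begin{description}
\item[(A.4*)] For every $\theta\in\Theta$, $A_\theta B_\theta$ has no zero on $\{|z|=1\}$.
\end{description}
If $\E\log^+|\epsilon_1|<\infty$, the stationary solution is the two-sided moving average of $\{\epsilon_t\}$ given by the Laurent series of $B_{\theta_0}/A_{\theta_0}$ near the unit circle. Let $\varpi_j(\theta)$ be the corresponding Laurent coefficients of $A_\theta/B_\theta$, and define
\[
\te_t(\theta)=\sum_{i=1}^n\varpi_{t-i}(\theta)X_i,\qquad
\Upsilon_n(\theta)=-H(\te(\theta))+\frac1{2\pi}\int_0^{2\pi}\log\Big|\frac{A_\theta(e^{\mathrm i\omega})}{B_\theta(e^{\mathrm i\omega})}\Big|\,d\omega .
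\]
The integral is the usual Jacobian term (Lii and Rosenblatt, 1996). Define $(\hat f_n,\hat\theta_n)$ as before. Under \textbf{(A.4)} the integral vanishes, and we recover the estimator of Section~\ref{Sec:arma} with zero initial values.

\subsection{Theoretical properties}

\begin{thm}[Consistency without causality or invertibility]\label{Thm:phase}
Assume \textbf{(A.2)}, \textbf{(A.3)}, \textbf{(A.4*)} and \textbf{(A.5)}. Let $Q_0$ be neither a point mass nor Gaussian, with $\E\log^+|\epsilon_1|<\infty$. Then $\hat\theta_n\to\theta_0$ in probability. If $\E|\epsilon_1|<\infty$, then also $\int|\hat f_n-f_0^*|\to0$ in probability.
\end{thm}

\noindent\textbf{Remark}: Gaussian innovations must be excluded. For them, reflecting zeros in the unit circle and adjusting the mean and variance of the innovations leaves the law of the process unchanged.

\section{Appendix}

\subsection{Preliminaries}

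In this subsection $C,c>0$ are universal constants. Write $\uu=\min(u,1-u)$. A positive concave function $J$ on $(0,1)$ satisfies
\[
J(u)\ge\uu\sup J,\qquad |J'(u)|\le J(u)/\uu,\qquad J(u)/2\le J(v)\le(v/u)J(u)\quad(u\le v\le1/2),
\]
and $J(v)\ge J(u)/2$ when $|v-u|\le\uu/2$. We use these facts, and their reflections about $1/2$, without comment.

For $h\in\{1/4,1/8,\ldots\}$, call $h,2h,\ldots,1-h$ the \emph{grid points}. Let $\cJ_h$ consist of the non-zero continuous concave functions on $[0,1]$ that vanish at $0$ and $1$ and are linear between multiples of $h$. For positive concave $J$, let $J^h\in\cJ_h$ agree with $J$ at the grid points; then $J^h\le J$. For $J\in\cJ_h$, put $\psi_J=-J'$ and $\nu_J=-J''$, a positive measure on the grid points.

For a distribution function $F$ with finite mean, put
\[
\chi_u(y)=uy_++(1-u)y_-,\qquad
g_F(u)=\min_v\int\chi_u(y-v)\,dF(y)=u\int_0^1F^{-1}-\int_0^uF^{-1}.
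\]
Integration by parts gives three forms of Jaeckel's dispersion:
\begin{equation}\label{Eq:D}
D_J(F):=\int J(F(y))\,dy=\int g_F\,d\nu_J=\int_0^1\psi_JF^{-1}.
\end{equation}
For $x\in\R^n$, let $F_x$ be its empirical distribution function and let $D_J(x)=D_J(F_x)$. Write $\psi[i]$ for the mean of a function $\psi$ over $((i-1)/n,i/n]$. Since $\psi_J=\int(u-\one_{[0,u]})\,\nu_J(du)$, every permutation $(R_t)$ of $1,\ldots,n$ satisfies
\begin{equation}\label{Eq:Gamma}
D_J(x)=\frac1n\sum_t\psi_J[R_t]x_t+\int\Gamma\,d\nu_J,\qquad
\Gamma(u)=\frac1n\sum_t\one_{[0,u]}[R_t]\,x_t-\int_0^uF_x^{-1}.
\end{equation}
The last integral is the least value of $n^{-1}\sum\omega_tx_t$ over weights $\omega_t\in[0,1]$ with mean $u$. Hence $\Gamma\ge0$. Exchanging weights also shows that
\begin{equation}\label{Eq:swap}
\Gamma(u)\ge\frac1n\sum_{(t,t')}(x_t-x_{t'})
\quad\text{for any disjoint pairs $(t,t')$ with }R_t\le nu\le R_{t'}-1 .
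\end{equation}

The first lemma is contained in Theorems~2.1, 2.2 and 2.4 of D\"umbgen and Rufibach (2009). For samples with ties, see Theorems~2.2 and 2.7 of D\"umbgen et al.\ (2011).

\begin{lem}[Characterization]\label{Lem:char}
For non-constant $x$, the infimum $H(x)$ is attained by a density $f_x$ supported on $[\min x,\max x]$, where $\log f_x$ is continuous and piecewise linear. Call its break points and the two end points \emph{knots}. The distribution function $\hat F_x$ of $f_x$ satisfies $\int\log f_x\,d(F_x-\hat F_x)=0$. Moreover, $\int_{-\infty}^z(F_x-\hat F_x)\ge0$ for all $z$, with equality at the knots.
\end{lem}

Thus $\hat F_x$ is below $F_x$ in the convex order, and $S_x:=g_{F_x}-g_{\hat F_x}\ge0$. The function $J_x=f_x\circ\hat F_x^{-1}$ is concave, because its derivative is $(\log f_x)'\circ\hat F_x^{-1}$. Put $s(x)=\min_vn^{-1}\sum_t|x_t-v|$.

\begin{lem}[Rank representation]\label{Lem:rank}
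Let $x$ be non-constant and let $J\in\cJ_h$.
\begin{enumerate}[(i)]
\item $H(x)=-\int\log J_x\le\log(6s(x))$, and $\uu/(6s(x))\le J_x(u)\le1/s(x)$.
\item $\int_{\min x}^{\max x}J_x(F_x(y))\,dy\le1$. In particular, $D_J(x)\le1$ if $J\le J_x$.
\item $D_J(x)=\int J/J_x+\int S_x\,d\nu_J$. In particular, $H(x)\le D_J(x)-1-\int\log J$.
\end{enumerate}
\end{lem}

\begin{proof}
Concavity gives $J_x(F_x)\le f_x+(\log f_x)'(F_x-\hat F_x)$. The last term integrates to zero by Lemma~\ref{Lem:char}, which proves (ii). The identity in (iii) follows from \eqref{Eq:D}, as $D_J(\hat F_x)=\int J/J_x$. The inequality in (iii) then follows from $y\ge1+\log y$.

The identity in (i) also follows from Lemma~\ref{Lem:char}. Fitting a Laplace density gives $H(x)\le1+\log(2s(x))$, whence $\sup J_x\ge1/(6s(x))$. Finally, $\int\min(F_x,1-F_x)=s(x)$, so (ii) gives $s(x)\sup J_x\le1$.
\end{proof}

For the next two lemmas, fix $h$ and a positive concave function $J_*$. Put $\lambda(u)=J_*(u)/\uu$. Let $\lambda_h$ equal $\lambda$ on $[h,1-h]$, extended continuously by constants to $[0,1]$. Define
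\[
I=\int_0^1\lambda_h^2,\qquad
\Delta(J)=\int_0^1\Big(\frac J{J_*}-1-\log\frac J{J_*}\Big),\qquad
\alpha=\alpha(J)=1+\frac{\Delta(J)}h .
\]
Since $\lambda_h$ is monotone on each half of $[0,1]$, we have $\lambda_h(u)\le\sqrt{I/\uu}$.

\begin{lem}[Concave functions]\label{Lem:concave}\leavevmode
\begin{enumerate}[(i)]
\item Every positive concave $J$ satisfies $\int\log(J/J^h)\le Ch$.
\item If $J\in\cJ_h$ and $\uu\ge h$, then
\[
|J(u)/J_*(u)-1|\le C\alpha(h/\uu)^{1/3}\quad\text{and}\quad J(u)\ge\exp(-C\alpha)J_*(u).
\]
Hence $|J'(u)|\le J(u)/\uu\le C\alpha\lambda_h(u)$ on $(0,1)$.
\item There is $\Psi\ge0$, depending only on $J_*$ and $h$, such that $J'(u)\le\alpha\Psi(u)$ and $\int_0^u\Psi\le CJ_*(u)$ for all $J\in\cJ_h$ and $u\le1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On $[0,h]$ we have $J/J^h\le2h/u$, which contributes at most $Ch$. Let $v=2^bh\le1/4$. On $[v,2v]$ we have $J^h\ge J(v)/2$, and $J'$ falls by at most $2J(v)/v$. Between adjacent grid points, $J-J^h$ is at most $h$ times the fall of $J'$ there. So $[v,2v]$ contributes at most $4h^2/v$. Sum over $b\ge0$ and reflect.

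(ii) Let $a=\log(J/J_*)(u)$. Within distance $\uu/2$ of $u$, the function $\log(J/J_*)$ is $(4/\uu)$-Lipschitz. It therefore stays within $\min(|a|,1)/2$ of $a$ on an interval of length $\uu\min(|a|,1)/4$. Thus $\Delta(J)/\uu$ is at least $c|a|^3$, $c\exp(a)$ or $c|a|$, according as $|a|\le1$, $a>1$ or $a<-1$. Both bounds follow.

(iii) Take $\Psi=C\lambda(h)$ on $[0,2h]$, and $\Psi(u)=J_*'(u/2)_++C\lambda(u)(h/u)^{1/3}$ for $u>2h$. The first bound follows from (ii) and $J'(u)\le2\{J(u)-J(u/2)\}/u$. The second follows by integration, since $J_*\le2J_*(u)$ on $(0,u]$.
\end{proof}

\begin{lem}[Maximal inequality]\label{Lem:max}
Let $Z$ be a random linear functional on step functions, with $\E Z(\psi)^2\le\sigma^2\int_0^1\psi^2$. Then
\[
\E\sup_{J\in\cJ_h}\frac{Z(J')^2}{\alpha(J)^2}\le C\sigma^2I .
\]
\end{lem}

\begin{proof}
For $v=2^bh\le1/4$, cut $[v,2v]$ into $2^{\lfloor b/6\rfloor}$ equal cells. Add the cell $[0,h]$ and reflect about $1/2$. Let $\bar J$ vanish at $0$ and $1$ and interpolate $J_*$ linearly at the other cell boundaries. Then $|\bar J'|\le\lambda_h$, so $\|Z(\bar J')\|_2\le\sigma\sqrt I$. It remains to bound $\sum_K|Z((J'-\bar J')\one_K)|/\alpha$, where $K$ runs over the cells. By symmetry we consider those in $[0,1/2]$.

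On $[0,h]$, the function $J'-\bar J'$ is a constant of size at most $C\alpha\lambda(h)$. This cell contributes at most $C\sigma\sqrt I$ in $L_2$.

Now let $K\subset[v,2v]$ have left and right neighbours $K^-$ and $K^+$. On $K$, the derivative $J'$ lies between the chord slopes of $J$ over $K^+$ and $K^-$. By Lemma~\ref{Lem:concave}(ii), these differ from the slopes of $\bar J$ by at most $C\alpha\lambda(v)2^{-b/3}2^{b/6}$. Hence $|J'-\bar J'|\le\alpha\beta_K$ on $K$, where
\[
\beta_K=\bar J'|_{K^-}-\bar J'|_{K^+}+C\lambda(v)2^{-b/6},\qquad
\sum_{K\subset[v,2v]}\beta_K\le C\lambda(v)\le C\sqrt{I/v}.
\]
Let $\Omega_K$ be the largest $|Z(\one_{K'})|$ over intervals $K'\subset K$ whose end points are grid points. As $J'-\bar J'$ is monotone on $K$, summation by parts gives $|Z((J'-\bar J')\one_K)|\le3\alpha\beta_K\Omega_K$.

We bound $\Omega_K$ by the Rademacher--Menshov argument. Each $K'$ is a union of dyadic intervals, at most two of each of at most $b+1$ lengths. For each length, the maximum of $|Z|$ over such intervals has $L_2$ norm at most $\sigma|K|^{1/2}$. So $\|\Omega_K\|_2\le2(b+1)\sigma|K|^{1/2}$. The cells in $[v,2v]$ therefore contribute at most $C\sigma\sqrt I\,(b+1)2^{-b/12}$, which is summable in $b$.
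\end{proof}

\subsection{Proofs}

\begin{proof}[\textsc{Proof of Theorem~\ref{Thm:rate}}]
Constants $C,c$ now depend only on $(p,q,\Theta,\theta_0)$. A small $\eta\le1/8$ is chosen at the end, and only constants written $C_\eta,c_\eta$ may depend on it.

Condition on the pre-sample values and on the unordered innovations. Then $W=W_n$ is fixed, and the innovations appear in uniformly random order. We may assume that $M$ exceeds any given constant depending on $\eta$. We may also assume $MW\le n\operatorname{diam}(\Theta)^2$, since otherwise there is nothing to prove. In particular, $n$ is large. After rescaling the data and the initial values, $s_n=1$.

We often use the following fact. If $\xi,\xi'$ are two different draws without replacement from a finite population, and $f,f'\ge0$, then
\begin{equation}\label{Eq:pair}
\E f(\xi)f'(\xi')\le2\,\E f(\xi)\,\E f'(\xi').
\end{equation}
Points (a) and (b) below set up the notation, and (c) controls the initial values. Point (d) gives an upper bound that any competitor of $\theta_0$ must satisfy. Points (e) and (f) give a lower bound that contradicts it.

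\medskip
\textbf{(a) The residual filter.}
Choose $\rho\in(0,1)$ so that no $A_\theta B_\theta$, $\theta\in\Theta$, vanishes in $\{|z|\le\rho^{-2}\}$. Write
\[
\frac{A_\theta B_{\theta_0}}{B_\theta A_{\theta_0}}(z)=1+\sum_{j\ge1}\varphi_j(\theta)z^j .
\]
There are constants $C_0\ge c_0>0$ such that
\begin{equation}\label{Eq:filter}
|\varphi_j(\theta)|\le C_0\|\theta-\theta_0\|\rho^{2j},\qquad
\max_{j\le p+q}|\varphi_j(\theta)|\ge c_0\|\theta-\theta_0\| .
\end{equation}
The first bound is Cauchy's estimate. For the second, note that
\[
B_\theta A_{\theta_0}\sum_{j\ge1}\varphi_jz^j=(A_\theta-A_{\theta_0})B_{\theta_0}-(B_\theta-B_{\theta_0})A_{\theta_0}.
\]
The right side has degree at most $p+q$, and by \textbf{(A.5)} it is an injective linear function of $\theta-\theta_0$.

Put $\gamma=c_0(1-\rho)/(200C_0)$. At least half of the innovations lie within $2$ of $\mu_n$. So there is $\mu$, determined by the unordered sample, with $|\mu-\mu_n|\le2$ and with at least $\gamma n/6$ innovations within $\gamma$ of it. Put $y_t=\epsilon_t-\mu$, so that $1\le n^{-1}\sum|y_t|\le3$. Up to an additive constant, which affects neither $H$ nor $D_J$,
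\begin{gather*}
\te_t(\theta)=y_t+\sum_{j=1}^{t-1}\varphi_j(\theta)y_{t-j}+\xi_t(\theta),\\
|\xi_t(\theta_0)|\le C_1W\rho^t,\qquad|\xi_t(\theta)-\xi_t(\theta_0)|\le C_1W\rho^t\|\theta-\theta_0\| .
\end{gather*}
Indeed, $\xi_t(\theta)$ is $-\mu\sum_{j\ge t}\varphi_j(\theta)$ plus the $t$-th coefficient of $A_\theta P/(B_\theta A_{\theta_0})+P_\theta/B_\theta$. Here $P$ and $P_\theta$ are polynomials of degree at most $\max(p,q)$ that carry the pre-sample and initial values. Their coefficients are at most $Cw$, and those of $P_\theta$ are $Cw$-Lipschitz in $\theta$.

Let $m=\lceil2\log n/\log(1/\rho)\rceil$. Call the times $t\le m$ \emph{early} and the others \emph{late}. Put $U_t=\sum_{j=1}^{t-1}\rho^j|y_{t-j}|$ and
\[
T(z)=\sum_{t\le m}(1+U_t)\one\{y_t\le z+C_1W\rho^t\},\qquad
N(z)=\frac1n\sum_{i=1}^n\sum_{t\le m}\one\{y_i\le z+C_1W\rho^t\}.
\]
Both functions are increasing, $N$ is non-random, and $\E T(z)\le CN(z)$ by \eqref{Eq:pair}. So, for each integer $k\ge0$, the quantity $\sup\{T(z):N(z)\le2^k\}$ exceeds $4^k\sqrt M$ with probability at most $C2^{-k}/\sqrt M$. With two more uses of Markov's inequality, outside an event of probability $CM^{-1/8}$,
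\begin{equation}\label{Eq:early}
\sum_{t\le m}|y_t|\le n^{1/7},\qquad U_{m+1}\le\sqrt M,\qquad T(z)\le4\sqrt M\{1+N(z)\}^2\ \text{ for all }z,
\end{equation}
and the same holds for $-y$. From now on we also condition on values $y_1,\ldots,y_m$ with these properties. Then $1/2\le n^{-1}\sum_{t>m}|y_t|\le3$.

Define $e_t=y_t+\xi_t(\theta_0)\one\{t\le m\}$. We have $\|\te(\theta_0)-e\|_\infty\le C/n$ and $n^{-1}\sum|e_t-y_t|\le C/M$, so $1/2\le s(e)\le2$. Let $R_t$ be the rank of $e_t$. In a tie, put the early times first and order the late times at random. Then $(R_t)_{t>m}$ is a uniformly random arrangement of a fixed set $\cR$, and $y_t=e_{(R_t)}$ for $t>m$. The functions $f_*=f_e$, $F_*=\hat F_e$, $J_*=J_e$ and $S=S_e$ are non-random. By Lemma~\ref{Lem:rank},
\[
\uu/12\le J_*(u)\le2,\qquad H(e)\le\log12 .
\]

\medskip
\textbf{(b) Shells.}
Fix $r=2^k\sqrt{MW/n}\le\operatorname{diam}(\Theta)$, with $k\ge0$ an integer, and consider the shell $r\le\|\theta-\theta_0\|<2r$. Put
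\[
\ell=nr^2,\qquad V=\frac1n\sum_{t>m}\min(r^2y_t^2,r|y_t|),\qquad
\kappa=\min(r\lambda,1),\qquad G=V+\int_0^1\kappa^2 .
\]
Then $cr^2\le V\le3r$ and $G\le11r$. Let $h$ be the power of $2$ in $(\eta G/2,\eta G]$. For small $\eta$ and large $M$ we have $1/n\le h\le1/4$.

By monotonicity, $\uu\,\kappa(u)^2\le G$. If $G<1/4$, this gives $r\lambda(2G)<1$, hence $rJ_*(h)\le4G$. If $G\ge1/4$, then $rJ_*(h)\le CG$ trivially. So $r\lambda(h)\le C/\eta$, and likewise at $1-h$. Therefore $r\lambda_h\le C_\eta\kappa$, and
\begin{equation}\label{Eq:info}
r^2I\le C_\eta G,\qquad\|J'\|_\infty\le C_\eta\alpha/r\quad(J\in\cJ_h).
\end{equation}
We shall prove that, outside an event of probability $C_\eta\ell^{-1/3}$,
\begin{equation}\label{Eq:goal}
H(\te(\theta))>H(\te(\theta_0))+h\quad\text{throughout the shell.}
\end{equation}
Since $h\ge c\eta r^2$ and $\ell\ge4^kM$, summing over $k$ then proves the theorem.

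\medskip
\textbf{(c) Few early residuals have extreme scores.}
Let the \emph{left edge} be the set of ranks at most $3n^{2/3}$ if $\lambda(h)>n^{1/3}$, and let it be empty otherwise. Define the right edge by reflection. As $\lambda(u)\le2/\uu$, a rank $i$ outside the edges has $|\psi_J[i]|\le C\alpha n^{1/3}$. We claim that
\begin{equation}\label{Eq:edge}
\sum_{t\le m}(1+U_t)\one\{R_t\text{ is in an edge}\}\le C(nG)^{3/4}.
\end{equation}
If $G>n^{-1/2}$, this follows from the first bound in \eqref{Eq:early}. So assume $G\le n^{-1/2}$. By symmetry we treat the left edge, with $\lambda(h)>n^{1/3}$. Put $u_1=n^{-1/8}$, $z_0=F_*^{-1}(h)$ and $z_1=F_*^{-1}(u_1)$. Then $z_1-z_0=\int_h^{u_1}1/J_*\le12\log n$.

There is a knot $z'\in(z_0-1,z_1)$. Otherwise $\log f_*$ would be linear on $[z_0-1,z_1]$, with slope at most $\lambda(u_1)\le2n^{1/8}$. That would give $h\ge\int_{z_0-1}^{z_0}f_*\ge cn^{-1/8}J_*(h)$, contrary to $\lambda(h)>n^{1/3}$. Since $f_*\le2$, we have $F_*\ge u_1/2$ on $[z_1-u_1/4,z_1]$. Lemma~\ref{Lem:char} now gives
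\[
F_e(z_1)\ge\frac1{z_1-z'}\int_{z'}^{z_1}F_e\ge\frac1{z_1-z'}\int_{z'}^{z_1}F_*\ge\frac{cn^{-1/4}}{\log n}>3n^{-1/3}.
\]
So every time with rank in the left edge has $e_t\le z_1$, and it suffices to bound $T(z_1)$.

For $u_1\le u\le1/2$, the bound $u\kappa(u)^2\le G<u$ gives $J_*(u)\le\sqrt{Gu}/r\le\sqrt{nGu}$. Hence $f_*\le3\{nG\max(F_*,u_1)\}^{1/2}$ everywhere, and $\max(F_*,u_1)^{1/2}$ is $\frac32\sqrt{nG}$-Lipschitz. It follows that
\[
f_*(y)\le5nG\{n^{-1/16}+(y-z_1)_+\}.
\]
Using $m\le C\log n$ and $f_*\le2$, we obtain, for every $y$,
\[
\sum_{t\le m}\one\{y\le z_1+C_1W\rho^t\}
\le C\Big\{1+\log W+\log^+\frac1{n^{-1/16}+(y-z_1)_+}\Big\}
\le C\Big\{\log(WnG)+\log\frac2{f_*(y)}\Big\}.
\]
The mean of $-\log f_*(e_t)$ is $H(e)\le\log12$, and $MW\le\ell\le CnG$. Thus $N(z_1)\le C\log(nG)+m^2/n$. By \eqref{Eq:early}, $T(z_1)\le C\sqrt M\log^2(nG)$, which proves \eqref{Eq:edge}.

Combining \eqref{Eq:early}, \eqref{Eq:info} and \eqref{Eq:edge}, every $J\in\cJ_h$ satisfies
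\begin{equation}\label{Eq:head}
\frac rn\sum_{t\le m}(1+U_t)|\psi_J[R_t]|
\le C\alpha rn^{-11/21}+C_\eta\alpha\frac{(nG)^{3/4}}n\le C_\eta\alpha G\ell^{-1/4}.
\end{equation}

\medskip
\textbf{(d) The basic inequality.}
Suppose that \eqref{Eq:goal} fails at some $\theta$ in the shell. Apply Lemma~\ref{Lem:rank}(iii) to $\te(\theta_0)$ and $J_*^h$. Since $D_{J_*^h}(e)\le1$ and $\int|(J_*^h)'|\le4$, Lemma~\ref{Lem:concave}(i) gives $H(\te(\theta_0))\le H(e)+Ch$. Let $J=(J_{\te(\theta)})^h$, or $J=J_*^h$ if $\te(\theta)$ is constant. In either case
\[
D_J(\te(\theta))\le1,\qquad\int\log(J/J_*)\ge-Ch,\qquad\text{and hence}\quad J(1/2)\ge c .
\]
By Lemma~\ref{Lem:rank}(iii),
\begin{equation}\label{Eq:De}
D_J(e)\ge1-Ch+\Delta(J)+\int S\,d\nu_J .
\end{equation}
Call a quantity \emph{negligible} if it is at most $\alpha h/20$. Each exceptional event below is independent of the choice of $\theta$ and $J$.

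\emph{Removing the transients.} Put $x_t=e_t+\delta_t$, where
\[
\delta_t=\sum_{j=1}^{t-1}\varphi_jy_{t-j}\quad(t\le m),\qquad
\delta_t=\sum_{j=1}^{t-m-1}\varphi_jy_{t-j}\quad(t>m).
\]
Then $n^{-1}\sum|\delta_t|\le Cr$ and $\sum_t|\te_t(\theta)-x_t|\le Cr(W+U_{m+1})$. By \eqref{Eq:info}, $D_J(x)-1\le C_\eta\alpha r^2M^{-1/2}$, which is negligible.

\emph{Removing the large perturbations.} Define the predictable set
\[
\cB=\{t>m:\ r\rho^j|y_{t-j}|>\ell^{1/3}\text{ for some }1\le j<t-m\}.
\]
Let $e^\circ=F_e^{-1}(1/2)$, so that $|e^\circ|\le8$. Let $x'$ equal $e^\circ$ on $\cB$ and $x$ elsewhere. The function
\[
\Phi(y)=\int\chi_u(y-F_x^{-1}(u))\,\nu_J(du)
\]
is non-negative, convex and $\|J'\|_\infty$-Lipschitz. Its mean over $x$ equals $D_J(x)$, and its mean over $x'$ is at least $D_J(x')$. Since $e^\circ$ is a median of $e$, convexity gives $\Phi(e^\circ)\le2n^{-1}\sum\Phi(e_t)\le C_\eta\alpha$. Also
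\[
\Phi(y)+\Phi(e^\circ)\ge|y-e^\circ|\int\uu\,\nu_J(du)=2J(1/2)|y-e^\circ| .
\]
Therefore
\begin{equation}\label{Eq:big}
D_J(x)\ge D_J(x')+\frac cn\sum_{t\in\cB}|x_t|-C_\eta\alpha\frac{|\cB|}n .
\end{equation}
From now on, $\Gamma$ is the function in \eqref{Eq:Gamma} for the vector $x'$ and the ranks $R_t$. Thus
\begin{equation}\label{Eq:expand}
D_J(x')=D_J(e)-\frac1n\sum_{t\in\cB}\psi_J[R_t](e_t-e^\circ)+\frac1n\sum_{t\notin\cB}\psi_J[R_t]\delta_t+\int\Gamma\,d\nu_J .
\end{equation}

Take $\Psi$ from Lemma~\ref{Lem:concave}(iii), use its reflected version on $(1/2,1)$, and put $\beta=\Psi\,|F_e^{-1}-e^\circ|$. Then $\psi_J[R_t](e_t-e^\circ)\le\alpha\beta[R_t]$. By Fubini's theorem and Lemma~\ref{Lem:rank}(ii), $\int\beta\le C$. A late $y_t$ satisfies $r\rho^j|y_t|>\ell^{1/3}$ with probability at most $2\rho^jV\ell^{-1/3}$. So \eqref{Eq:pair} gives
\[
\E\,\frac1n\sum_{t\in\cB}(1+\beta[R_t])\le CV\ell^{-1/3}.
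\]
Hence the subtracted terms in \eqref{Eq:big} and \eqref{Eq:expand} are negligible, outside an event of probability $C_\eta\ell^{-1/3}$.

\emph{The linear term.} The early times contribute negligibly to the second sum in \eqref{Eq:expand}, by \eqref{Eq:head}. The late times contribute
\[
\sum_{j\ge1}\varphi_j\,\frac1n\sum_{t>m}Y_{tj}\psi_J[R_t],\qquad Y_{tj}=y_{t-j}\one\{t-j>m,\ t\notin\cB\}.
\]
Each $Y_{tj}$ is predictable. Moreover, $Y_{tj}^2$ is bounded by a function of $R_{t-j}$ whose mean is at most $\sigma_j^2:=2\rho^{-j}\ell^{1/3}V/r^2$. Let $\bar\psi$ be the mean of $\psi[i]$ over $\cR$, and let $\bar\psi_t$ be its mean over the ranks not used before time $t$. Decompose
\[
\psi[R_t]=(\psi[R_t]-\bar\psi_t)+(\bar\psi_t-\bar\psi)+\bar\psi .
\]
The first part produces a martingale sum. By \eqref{Eq:pair}, Lemma~\ref{Lem:max} applies to it with $\sigma^2=C\sigma_j^2/n$. For the second part, apply Lemma~\ref{Lem:max} to $\psi\mapsto\bar\psi_t-\bar\psi$, with $\sigma^2=2/(n-t+1)$. Then use the Cauchy--Schwarz inequality and sum over $t$. After division by $\alpha$, the supremum over $\theta$ and $J$ of the absolute contribution of these two parts has mean at most
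\[
C\sum_jr\rho^{2j}\sigma_j\sqrt{I/n}\le C\ell^{1/6}\sqrt{VI/n}\le C_\eta G\ell^{-1/3}.
\]
So they are negligible outside an event of probability $C_\eta\ell^{-1/3}$. Finally, $\sum_{i=1}^n\psi_J[i]=0$. The third part therefore contributes at most $Crn^{-1}\sum_{t\le m}|\psi_J[R_t]|$ in absolute value, which is negligible by \eqref{Eq:head}.

The negligible terms total at most $\alpha h/2=(h+\Delta(J))/2$. Combining \eqref{Eq:De}--\eqref{Eq:expand}, we obtain
\begin{equation}\label{Eq:basic}
\Delta(J)+\frac1n\sum_{t\in\cB}|x_t|+\int(S+\Gamma)\,d\nu_J\le Ch\le C\eta G,
\end{equation}
where $C$ does not depend on $\eta$. In particular $\alpha\le C$, and Lemma~\ref{Lem:concave}(ii) gives
\begin{equation}\label{Eq:compare}
J\ge cJ_*\ \text{ on }[h,1-h],\qquad J(u)\le C\sqrt{I\uu}\ \text{ on }[0,1].
\end{equation}

\medskip
\textbf{(e) Exchanging ranks.}
By \eqref{Eq:filter}, there is $j\le p+q$ with $|\varphi_j|\ge c_0r$. The events below depend on $\theta$ only through $j$, so we fix $j$ and take a union bound over its $p+q$ values.

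Call $i\in\cR$ \emph{admissible} if $|e_{(i)}|\ge1/8$ and $r\rho^j|e_{(i)}|\le\ell^{1/3}$. For a \emph{level} $d\in2^{\mathbb Z}$, consider the admissible $i$ with $d\le r|e_{(i)}|<2d$. Let $\cA_d$ consist of those for which $e_{(i)}$ has the more frequent sign, and put $\pi_d=|\cA_d|/n$. Only levels $r/16<d\le C\ell^{1/3}$ occur. Put also $\cA_0=\{i\in\cR:|e_{(i)}|\le\gamma\}$, so that $|\cA_0|\ge\gamma n/7$.

For $d$ a level or $d=0$, say that $t>m+j$ has \emph{type} $d$ if
\[
R_{t-j}\in\cA_d\quad\text{and}\quad\sum_{1\le i<t-m,\ i\ne j}\rho^i|y_{t-i}|\le\frac\gamma{1-\rho}.
\]
Such a time is not in $\cB$. If $t$ has type $d>0$ and $t'$ has type $0$, the choice of $\gamma$ gives
\begin{equation}\label{Eq:gap}
|\delta_t-\delta_{t'}|\ge c_0d-\frac{6C_0r\gamma}{1-\rho}\ge\frac{c_0d}2 .
\end{equation}
The sign of $\delta_t-\delta_{t'}$ is determined by $d$ and the sign of $\varphi_j$.

Say that rank $i$ \emph{lies in} an interval $K$ if $((i-1)/n,i/n]\subset K$. Call $K$ \emph{rich} for the level $d$ if at least $c_1n|K|\pi_d$ times of type $d$, and at least $c_1n|K|$ times of type $0$, have their ranks lying in $K$. For a suitable constant $c_1>0$, we claim that
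\begin{equation}\label{Eq:rich}
\Prob(K\text{ is not rich for }d)\le C\exp(-cn|K|\pi_d)
\quad\text{if at least $n|K|/2$ ranks of $\cR$ lie in }K .
\end{equation}
To prove this, let $\mathcal K$ be that set of ranks, let $\cA$ be $\cA_d$ or $\cA_0$, and put $\upsilon=|\cA||\mathcal K|/n$. We may assume that $\upsilon$ is large. Each of $\mathcal K,\cA,\cA_0$ has at least $c\upsilon$ elements.

Cut the first tenth of the late times into blocks of a fixed length $b+1$, with $b>p+q$. Call the block ending at $t$ \emph{open} if $\sum_{b<i<t-m}\rho^i|y_{t-i}|\le\gamma$. This is decided before the block starts. In every arrangement, at most $3n\rho^b/\{\gamma(1-\rho)\}$ blocks fail to be open. So at least half of the blocks are open if $b$ is a large constant.

An open block \emph{succeeds} if $R_t\in\mathcal K$, $R_{t-j}\in\cA$, and its other ranks are in $\cA_0$. Then $t$ has the required type and rank. While at least half of each of the three sets is unused, the conditional probability of success is at least
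\[
\frac{|\mathcal K|}{4n}\,\frac{|\cA|}{4n}\Big(\frac{|\cA_0|}{4n}\Big)^{b-1}\ge\frac{c\upsilon}n .
\]
A set of size $a$ loses half of its elements during the first tenth with probability at most $2^a10^{-a/2}$. Comparison with a binomial variable now gives at least $c\upsilon$ successes, except with probability $C\exp(-c\upsilon)$. This proves \eqref{Eq:rich}.

Next, fix a grid point $u$, a non-empty set $\cD$ of levels, and widths $\tau_d$ that are non-decreasing in $d$. Put $c_2=\min(1/4,c_0/40)$. Suppose that, for each $d\in\cD$,
\[
\tau_d\le c_2\min\{\uu,dJ_*(u)\},\qquad n\tau_d\pi_d\ge4/c_1,
\]
and each of the windows $[u-\tau_d,u]$ and $[u,u+\tau_d]$ contains an interval of length at least $\tau_d/4$ that is rich for $d$. We claim that
\begin{equation}\label{Eq:gain}
S(u)+\Gamma(u)\ge c\min\Big\{\min_{d\in\cD}d\tau_d,\ \sum_{d\in\cD}d\tau_d\pi_d\Big\}.
\end{equation}
We may assume $S(u)\le c_2d\tau_d$ for all $d\in\cD$. Recall that $g_{F_e}=g_{F_*}+S$, with $S\ge0$ and $g_{F_*}''=-1/J_*$. For $\tau=\tau_d$, this gives
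\[
\tau\{F_e^{-1}(u+\tau)-F_e^{-1}(u-\tau)\}
\le2g_{F_e}(u)-g_{F_e}(u+2\tau)-g_{F_e}(u-2\tau)
\le2S(u)+\frac{8\tau^2}{J_*(u)} .
\]
So the $e_t$ with ranks in the two windows differ by at most $10c_2d\le c_0d/4$.

Take the levels in increasing order. At level $d$, pair $\lfloor c_1n\tau_d\pi_d/4\rfloor$ times of type $d$ from one window with unused times of type $0$ from the other. Enough partners remain, because $\sum_{d'\le d}\tau_{d'}\pi_{d'}\le\tau_d$. Choose the sides so that the time with the larger $\delta_t$ is in the lower window. By \eqref{Eq:gap}, each pair adds at least $c_0d/(4n)$ to the right side of \eqref{Eq:swap}. This proves \eqref{Eq:gain}.

\medskip
\textbf{(f) The lower bound.}
We show that the left side of \eqref{Eq:basic} is at least $cG$, outside a further event of probability $C_\eta\ell^{-1/3}$. As $c$ does not depend on $\eta$, this contradicts \eqref{Eq:basic} for small $\eta$, and so proves \eqref{Eq:goal}. Put
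\[
V'=\frac1n\sum_{t>m}r|y_t|\one\{r\rho^j|y_t|>\ell^{1/3}\}.
\]
Which of the following cases occurs does not depend on the arrangement.

\smallskip
\emph{Case 1: $V>G/100$ and $V'\ge V/4$.}
If $t-j>m$ and $r\rho^j|y_{t-j}|>\ell^{1/3}$, then $t\in\cB$ and
\[
|x_t|\ge c_0r|y_{t-j}|-|y_t|-C\sum_{1\le i<t-m,\ i\ne j}\rho^i|y_{t-i}| .
\]
Sum over these $t$ and divide by $n$. The first terms give $c_0V'$, less the part due to the last $j$ innovations, whose mean is at most $CV/n$. By \eqref{Eq:pair}, the subtracted terms have mean at most $CV\ell^{-1/3}$. Hence $n^{-1}\sum_{t\in\cB}|x_t|\ge cG$, except with probability $C\ell^{-1/3}$.

\smallskip
\emph{Case 2: $V>G/100$ and $V'<V/4$.}
Late values with $|y_t|<1/8$ carry at most a quarter of $\sum_{t>m}|y_t|$, and hence at most a quarter of $V$. Those with $r^2y_t^2<V/4$ also carry at most $V/4$. Therefore
\[
\sum_{d\ge\sqrt V/4}\pi_d\min(d^2,d)\ge V/32 .
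\]
Let $\cD$ consist of the levels in this sum with $\pi_d\min(d^2,d)\ge V\min(d,1/d)^{1/2}/400$. They still carry at least $V/64$. Put
\[
\tau_d=c_2\,\uu\min(d,1)/12,\qquad u_0=\ell^{-1/4}r^2/V\le C\ell^{-1/4}.
\]
For $\uu\ge u_0$ and $d\in\cD$, the bounds $d\le C\ell^{1/3}$ and $V\le3r$ give
\[
n\tau_d\pi_d\ge c\ell^{1/4}\frac{\uu}{u_0}\max(1,d^{-1/2}),\qquad
n\tau_d\ge cnu_0\sqrt V\ge cn^{1/4}.
\]
Each window contains a dyadic interval of length at least $\tau_d/4$. Since $m\le C\log n$, \eqref{Eq:rich} applies to it. For given $d$, and $\uu$ between $2^bu_0$ and $2^{b+1}u_0$, at most $C\max(1,1/d)$ such intervals arise. So all of them are rich, except with probability at most
\[
C\sum_{b\ge0}\sum_{d\in\cD}\max(1,1/d)\exp\{-c\ell^{1/4}2^b\max(1,d^{-1/2})\}\le C/\ell .
\]
Then \eqref{Eq:gain} gives $S(u)+\Gamma(u)\ge cV\{\uu-\min(\uu,u_0)\}$ at every grid point. Integrating,
\[
\int(S+\Gamma)\,d\nu_J\ge cV\{2J(1/2)-J(u_0)-J(1-u_0)\}.
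\]
By \eqref{Eq:compare} and \eqref{Eq:info}, $J(u_0)+J(1-u_0)\le C\sqrt{Iu_0}\le C_\eta\ell^{-1/8}$. Since $J(1/2)\ge c$, the integral is at least $cG$.

\smallskip
\emph{Case 3: $V\le G/100$.}
Put $\bar d=G/(11r)\le1$. Late values with $r|y_t|>\bar d$ contribute at most $V/(r\bar d)\le0.11$ to $n^{-1}\sum_{t>m}|y_t|$. Those with $|y_t|<1/8$ contribute at most $1/8$. Therefore $\sum_{d\le\bar d}d\pi_d\ge r/16$. Let $\cD$ consist of the levels $d\le\bar d$ with
\[
d\pi_d\ge r\{(r/d)^{1/2}+(d/\bar d)^{1/2}\}/600 .
\]
They still carry at least $r/32$. Put
\[
L(u)=\uu\,\kappa(u)=\min\{\uu,rJ_*(u)\},\qquad\tau_d=c_2\min\{\uu,dJ_*(u)\}\ge cL(u).
\]
Call a grid point with $\uu=ih$ \emph{relevant} if $\kappa(u)\ge\ell^{-1/10}i^{-3/5}$.

We first check that \eqref{Eq:rich} applies to both windows at a relevant point. If $\lambda(u)>n^{1/3}$, they lie in an edge. By \eqref{Eq:edge}, they then contain at most $C(nG)^{3/4}$ early ranks, whereas $n\tau_d\ge c_\eta nG\ell^{-1/10}\ge c_\eta(nG)^{9/10}$. If $\lambda(u)\le n^{1/3}$, then $\kappa(u)\le\ell^{1/2}n^{-1/6}$, and relevance gives
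\[
i\kappa(u)\ge\ell^{-1/6}\kappa(u)^{-2/3}\ge\ell^{-1/2}n^{1/9}.
\]
So $n\tau_d\ge c_\eta n^{1/9}$, which far exceeds $m$.

Next we bound the exponent in \eqref{Eq:rich}. At a relevant point, the definition of $\cD$ gives
\[
n\tau_d\pi_d\ge
\begin{cases}
c_\eta\,\ell\,i\,(\bar d/d)^{1/2}&\text{if }d\lambda(u)\ge1,\\
c\,nih\,\kappa(u)^{3/2}\ge c_\eta\,\ell^{17/20}i^{1/10}&\text{if }d\lambda(u)<1.
\end{cases}
\]
There are at most $C\log(\ell i)$ levels of the second kind. Summing over $i$ and $d$, all these windows are rich, except with probability $C_\eta/\ell$. Then \eqref{Eq:gain} gives $S+\Gamma\ge crL$ at the relevant points. Hence, at every grid point,
\begin{equation}\label{Eq:case3}
S(u)+\Gamma(u)\ge cr\{L(u)-\ell^{-1/10}h^{3/5}\uu^{2/5}\}.
\end{equation}

By \eqref{Eq:compare}, $\nu_J\{u:\uu\ge v\}\le C\sqrt{I/v}$. A dyadic sum over $v\ge h$ therefore gives
\[
r\ell^{-1/10}h^{3/5}\int\uu^{2/5}\,\nu_J(du)\le C\ell^{-1/10}r\sqrt{hI}\le C_\eta\ell^{-1/10}G .
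\]
The function $L$ is concave, and $rJ\ge cL^h$ by \eqref{Eq:compare}. Integration by parts, followed by Hardy's inequality on each half of $[0,1]$, yields
\[
r\int L\,d\nu_J=r\int J\,d\nu_{L^h}\ge c\int L^h\,d\nu_{L^h}=c\int\{(L^h)'\}^2\ge\frac c4\int\Big(\frac{L^h(u)}{\uu}\Big)^2du .
\]
Since $L^h\ge L/2$ on $[h,1-h]$, this is at least $c\int_h^{1-h}\kappa^2\ge c(0.99G-2h)\ge cG$. Integrating \eqref{Eq:case3} now gives $\int(S+\Gamma)\,d\nu_J\ge cG$ for large $M$, as required.
\end{proof}

\begin{proof}[\textsc{Proof of Corollary~\ref{Cor:rate}}]
Almost surely, $\mu_n$ is bounded and $s_n\to\inf_v\E|\epsilon_1-v|\in(0,\infty]$. So $W_n=O_P(1)$, and the first claim follows from Theorem~\ref{Thm:rate}.

If $\E|\epsilon_1|=\infty$, then $W_n\to1$. In the centered case with zero initial values, $\lim s_n\ge\E|\epsilon_1|/2$, $\limsup|\mu_n|\le2\E|\epsilon_1|$ and $\E w\le C\E|\epsilon_1|$. In both cases $\E\limsup W_n\le C$, so $\limsup\Prob(W_n>M^{1/9})\le CM^{-1/9}$. Now apply the theorem with $M^{8/9}$ in place of $M$.
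\end{proof}

\begin{proof}[\textsc{Proof of Theorem~\ref{Thm:phase}}]
Let $\varphi_j(\theta)$, $j\in\mathbb Z$, be the Laurent coefficients of $A_\theta B_{\theta_0}/(B_\theta A_{\theta_0})$. They are continuous in $\theta$, and $|\varphi_j|+|\varpi_j|\le C\rho^{|j|}$ on $\Theta$ for some $\rho<1$. The definition of $\hat\theta_n$, Jensen's inequality and Parseval's identity give
\begin{equation}\label{Eq:max}
H(\te(\hat\theta_n))\le H(\te(\theta_0))+\tfrac12\log\sum_j\varphi_j(\hat\theta_n)^2 .
\end{equation}
Almost surely $s_n$ is eventually bounded away from zero. Put $y_t=(\epsilon_t-\mu_n)/s_n$ and $x_t(\theta)=\{\te_t(\theta)-\mu_n\sum_j\varphi_j(\theta)\}/s_n$. Then \eqref{Eq:max} also holds with $x$ in place of $\te$. By stationarity and the logarithmic moment,
\begin{equation}\label{Eq:ends}
\begin{split}
&\sup_\theta\sum_{t=1}^n\Big|x_t(\theta)-\sum_{i=1}^n\varphi_{t-i}(\theta)y_i\Big|\\
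&\qquad\le\frac C{s_n}\sum_{k\ge0}\rho^k\big(|\mu_n|+|\epsilon_{-k}|+|X_{-k}|+|\epsilon_{n+1+k}|+|X_{n+1+k}|\big)=O_P(1).
\end{split}
\end{equation}
Given the data, let $\{Y_{nj}\}_j$ be i.i.d.\ from $F_y$, and let $\{Z_{nj}\}_j$ be i.i.d.\ from $\hat F_y$. Write $\E^*$ for expectation over these variables, and $\Ent$ for differential entropy.

\medskip
\textbf{(a) Comparison with independent draws.}
We claim that, for each $u\in(0,1)$, uniformly over $\theta\in\Theta$ and bounded sets of $v$,
\begin{equation}\label{Eq:lln}
\frac1n\sum_t\chi_u(x_t(\theta)-v)-\E^*\chi_u\Big(\sum_j\varphi_j(\theta)Y_{nj}-v\Big)=o_P(1).
\end{equation}
We have $n^{-1}\sum|y_t|=1$. So, after the replacement allowed by \eqref{Eq:ends}, both terms are Lipschitz in $(v,\varphi)\in\R\times\ell_1$. By compactness, it is enough to treat a fixed $v$ and a fixed filter supported on $|j|\le k$. Condition on the unordered sample. With $a_j=\varphi_jy_{t-j}$, separating the largest $|a_j|$ shows that
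\[
\chi_u\Big(\sum_ja_j-v\Big)=\sum_j\chi_u(a_j)+\Xi_t,\qquad|\Xi_t|\le|v|+2\sum_{i<j}|a_ia_j|^{1/2}.
\]
The average of the additive part equals its $\E^*$-counterpart, apart from end terms with mean $O(1/n)$. The remainder $\Xi_t$ has a bounded second moment, whether we sample with or without replacement. A fixed number of draws without replacement has the law of draws with replacement, conditioned on an event of probability $1-O(1/n)$. By the Cauchy--Schwarz inequality, $\E\Xi_t$, and $\E\Xi_t\Xi_{t'}$ for $|t-t'|>2k$, are therefore within $O(n^{-1/2})$ of their values under independent draws. Chebyshev's inequality now gives \eqref{Eq:lln}.

The minimizers in $v$ of the two terms are $u$-quantiles, and with probability tending to one they are bounded by $C/\uu$. The convex order is preserved by scalar multiples and independent sums. Hence, if $F_{n,\theta}$ denotes the log-concave law of $\sum_j\varphi_j(\theta)Z_{nj}$, then
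\begin{equation}\label{Eq:gcompare}
g_{F_{x(\theta)}}(u)\ge g_{F_{n,\theta}}(u)-o_P(1)\quad\text{uniformly in }\theta .
\end{equation}

\medskip
\textbf{(b) Passing to entropies.}
Put $E_h(F)=\inf\{D_J(F):J\in\cJ_h,\ \int\log J=0\}$. Such $J$ satisfy $\sup J\le6$, so $\nu_J$ has mass at most $12/h$. Thus $E_h(F)$ is an increasing Lipschitz function of the values of $g_F$ at the grid points. Lemmas~\ref{Lem:rank} and \ref{Lem:concave}(i) and Jensen's inequality give
\[
H(x)\le\log E_h(F_x)\le H(x)+Ch,\qquad\Ent(F)\le\log E_h(F)\quad\text{for log-concave }F .
\]
Moreover, $\Ent(Z_{n0})=H(y)\in[0,\log6]$, and $\Ent(F_{n,\theta})\ge\log\max_j|\varphi_j(\theta)|$ is bounded below. Use \eqref{Eq:gcompare} at $\hat\theta_n$ and \eqref{Eq:ends} at $\theta_0$, and then let $h\to0$. Inequality \eqref{Eq:max} becomes
\begin{equation}\label{Eq:ent}
\Ent(F_{n,\hat\theta_n})\le\Ent(Z_{n0})+\tfrac12\log\sum_j\varphi_j(\hat\theta_n)^2+o_P(1).
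\end{equation}

\medskip
\textbf{(c) Convergence of $\hat\theta_n$.}
Every subsequence has a further one along which the error in \eqref{Eq:ent} vanishes almost surely. Fix an outcome for which this and the Glivenko--Cantelli theorem hold, and let $\theta^*$ be a limit point of $\hat\theta_n$. We must show that $\theta^*=\theta_0$.

We have $\E^*|Z_{n0}|\le1$ and $f_y\le1$. So, along a further subsequence, $\hat\theta_n\to\theta^*$ and $Z_{n0}$ converges in law to some $Z_0$ with a log-concave density. Then $F_{n,\hat\theta_n}$ converges to the law of $\sum_j\varphi_j(\theta^*)Z_j$, where the $Z_j$ are i.i.d. Whenever log-concave laws converge to a non-degenerate limit, their concave density quantile functions lie between $c\uu$ and $C$, and converge locally uniformly. So the entropies converge, and \eqref{Eq:ent} yields
\[
\Ent\Big(\sum_j\varphi_j(\theta^*)Z_j\Big)\le\Ent(Z_0)+\tfrac12\log\sum_j\varphi_j(\theta^*)^2 .
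\]
The entropy power inequality (Stam, 1959; Blachman, 1965) states that $\exp(2\Ent)$ is superadditive over independent summands, with equality for two summands only if both are Gaussian. Hence either $Z_0$ is Gaussian, or only one $\varphi_j(\theta^*)$ is non-zero.

Suppose that $Z_0$ is Gaussian. Then every fixed interval eventually contains a knot of $f_y$, since otherwise the limit density would be log-linear or zero on it. At a knot $z$, Lemma~\ref{Lem:char} gives $F_y(z-)\le\hat F_y(z)\le F_y(z)$. So $F_y$ has the same Gaussian limit. By the Glivenko--Cantelli theorem, so does $z\mapsto Q_0((-\infty,\mu_n+s_nz])$. The convergence of types theorem then makes $Q_0$ Gaussian, contrary to assumption.

Therefore $A_{\theta^*}B_{\theta_0}=az^jB_{\theta^*}A_{\theta_0}$ for some $a$ and $j$. Letting $z\to0$ gives $j=0$ and $a=1$, and \textbf{(A.5)} gives $\theta^*=\theta_0$.

\medskip
\textbf{(d) Convergence of $\hat f_n$.}
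If $\E|\epsilon_1|<\infty$, then (c) and \eqref{Eq:ends} give $n^{-1}\sum_t|\te_t(\hat\theta_n)-\epsilon_t|\to0$ in probability. The empirical distribution of the residuals thus converges to $Q_0$ in the first Wasserstein distance. By Theorem~2.15 of D\"umbgen et al.\ (2011), this implies $L_1$ convergence of the log-concave approximations.
\end{proof}

\section*{References}
\begin{list}{}{\small\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, B. (2008). Rank-based estimation for autoregressive moving average time series models. \emph{J. Time Ser. Anal.} 29.
\item Blachman, N. M. (1965). The convolution inequality for entropy powers. \emph{IEEE Trans. Inform. Theory} 11.
\item Bobkov, S. G. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24.
\item Breidt, F. J., Davis, R. A., Lii, K.-S. and Rosenblatt, M. (1991). Maximum likelihood estimation for noncausal autoregressive processes. \emph{J. Multivariate Anal.} 36.
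\item Brockwell, P. J. and Lindner, A. (2010). Strictly stationary solutions of autoregressive moving average equations. \emph{Biometrika} 97.
\item Chen, Y. (2015). Semiparametric time series models with log-concave innovations: maximum likelihood estimation and its consistency. \emph{Scand. J. Stat.} 42. arXiv:1111.6291.
\item Davis, R. A. (1996). Gauss--Newton and M-estimation for ARMA processes with infinite variance. \emph{Stochastic Process. Appl.} 63.
\item Donoho, D. (1981). On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}. Academic Press.
\item D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli} 15.
\item D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39.
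\item Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
\item Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43.
\item Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15.
\item Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. arXiv:2105.04287.
\item Lii, K.-S. and Rosenblatt, M. (1996). Maximum likelihood estimation for nonGaussian nonminimum phase ARMA sequences. \emph{Statist. Sinica} 6.
\item Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B} 67.
\item Mikosch, T., Gadrich, T., Kl\"uppelberg, C. and Adler, R. J. (1995). Parameter estimation for ARMA models with infinite variance innovations. \emph{Ann. Statist.} 23.
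\item Pan, J., Wang, H. and Yao, Q. (2007). Weighted least absolute deviations estimation for ARMA models with infinite variance. \emph{Econometric Theory} 23.
\item Parzen, E. (1979). Nonparametric statistical data modeling. \emph{J. Amer. Statist. Assoc.} 74.
\item Samworth, R. J. and Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. \emph{Ann. Statist.} 40.
\item Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. and Control} 2.
\item Stamouli, C., Ziemann, I. and Pappas, G. J. (2024). Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.
\item Velasco, C. (2022). Estimation of time series models using residuals dependence measures. \emph{Ann. Statist.} 50.
\item Velasco, C. and Lobato, I. N. (2018). Frequency domain minimum distance inference for possibly noninvertible and noncausal ARMA models. \emph{Ann. Statist.} 46.
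\item Wald, A. and Wolfowitz, J. (1943). An exact test for randomness in the non-parametric case based on serial correlation. \emph{Ann. Math. Statist.} 14.
\item Zhu, K. and Ling, S. (2011). Global self-weighted and local quasi-maximum exponential likelihood estimators for ARMA--GARCH/IGARCH models. \emph{Ann. Statist.} 39.
\end{list}

\end{document}
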